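# The sharp curvature condition for global convergence of a three-term conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far the curvature hypotheses for the three-term conjugate gradient algorithm of Deng and Wan can be weakened. Let $\mu_k=y_k^Ts_k/\|s_k\|^2$. If the objective is bounded below and has an $L$-Lipschitz gradient, we prove that $\sum\mu_k=\infty$ implies $\liminf\|g_k\|=0$ under the standard Wolfe line search. No summable lower bound is sufficient. We construct one coercive polynomial in three variables and one initial point such that, for every positive summable sequence $\{c_k\}$, some choice of stepsizes gives $\|g_k\|\ge1$ for all $k$ and $\mu_k\ge c_k$ for all large $k$. These steps satisfy the strong Wolfe conditions for all parameter values. We also show that, when $\mu_k\ge\mu$, the worst-case number of iterations needed to reach $\|g_k\|<\epsilon$ has exact order $L^2\Delta/(\mu\epsilon^2)$. Here $\Delta$ bounds the initial optimality gap, the Wolfe parameters are fixed, $L\ge1$, $\mu$ and $\epsilon$ are small, and there are at least three variables.

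**Keywords:** conjugate gradient method; global convergence; counterexample; lower bound

**AMS Subject Classifications:** 90C30; 65K05

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$. A line search method for (1) sets $x_{k+1}=x_k+\alpha_kd_k$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \mu_k=\frac{y_k^Ts_k}{\|s_k\|^2}.$$

The Polak–Ribière–Polyak (PRP) method uses

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}. \tag{2}$$

Three-term methods also include a multiple of $y_k$ in the direction (see [1–3]).

In [4], Deng and Wan proposed the three-term algorithm ITTCG. Assuming a bounded level set and a Lipschitz gradient, they gave two convergence theorems. The first concerns uniformly convex functions, for which $\mu_k\ge\mu>0$. The second states that $\liminf\|g_k\|=0$ for a general function, provided that

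$$y_k^Ts_k\ge c>0\quad\text{for all large }k. \tag{3}$$

They trace this hypothesis to Andrei [2,3]. Both proofs bound $\|d_k\|$ and then use the Zoutendijk condition. With the estimate $\|d_{k+1}\|=O(1/\mu_k)$, that argument extends to the case $\sum\mu_k^2=\infty$.

Some hypothesis is needed, since Powell [5] showed that (2) can cycle among nonstationary points. Dai [6] gave a six-point cycle that satisfies the Wolfe conditions with a small Armijo parameter. For the BFGS method, Dai [7] found a polynomial example, and Mascarenhas [8] found one with bounded level sets. Recently, Diao [9] treated arbitrary Wolfe parameters, using a function that depends on the parameters and iterates that tend to infinity.

In all these examples, $y_k^Ts_k$ and $\mu_k$ decay geometrically. They therefore leave open whether a bound such as $\mu_k\ge1/k$ or $\mu_k\ge1/k^2$ ensures convergence. A slowly evolving counterexample is known for the DFP method [10], but its objective is uniformly convex, and ITTCG converges on such functions.

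In this article, we close the gap for $n\ge3$. Under the standing assumptions of [4], an eventual lower bound $c_k>0$ on either $\mu_k$ or $y_k^Ts_k$ guarantees $\liminf\|g_k\|=0$ if and only if $\sum c_k=\infty$. A single polynomial proves necessity for all sequences and all Wolfe parameters. The same construction gives a lower bound on the number of iterations.

The idea of iterates travelling back and forth near a line is due to Powell [5], and fitting a function to a prescribed cycle is the method of [5–8]. The new ingredient is a cycle that neither contracts nor expands. By switching among sixteen perturbations of it, the line search can make the curvature decay at any sufficiently slow summable rate.

Section 2 recalls the algorithm, and Section 3 proves the convergence result. The examples are constructed in Section 4, and Section 5 concludes.

## 2. Algorithm: ITTCG and its exact runs

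For $0<\delta\le\sigma<1$, the standard Wolfe conditions are

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. With $\zeta_k=g_{k+1}^Ts_k/y_k^Ts_k$, the direction of [4] is

$$d_{k+1}=-g_{k+1}-\delta_ks_k+\eta_ky_k, \tag{5}$$

where

$$\delta_k=\zeta_k-\frac{y_k^T(g_{k+1}-\zeta_ky_k)}{y_k^Ts_k},\qquad
\eta_k=\begin{cases}\zeta_k,&\text{if }(g_{k+1}^Ts_k)(g_{k+1}^Ty_k)<0,\\0,&\text{otherwise.}\end{cases} \tag{6}$$

In [4], $\delta_k$ is reset to zero if the two-term direction $-g_{k+1}-\delta_ks_k$ is not a descent direction. The proof of Lemma 3.1 shows that this never happens.

**Algorithm 2.1 (ITTCG [4], with zero tolerance)**

*Step 1* Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

*Step 2* Stop if $g_k=0$.

*Step 3* Find $\alpha_k>0$ satisfying (4), and set $x_{k+1}=x_k+\alpha_kd_k$.

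*Step 4* Form $d_{k+1}$ by (5) and (6), increase $k$ by one, and go to Step 2.

We call a finite or infinite run *exact* if every $\alpha_k$ is a strict local minimizer of $f(x_k+\alpha d_k)$ and

$$f_{k+1}\le f_k+g_k^Ts_k. \tag{7}$$

Such steps satisfy the strong Wolfe conditions for all $\delta$ and $\sigma$. As in Powell's planar example, they need not be the first or the global minimizers on their lines.

*Remark 2.1* In an exact run, $\zeta_k=0$ and $y_k^Td_k=-g_k^Td_k=\|g_k\|^2$, so (5) reduces to (2). The examples of Section 4 therefore also apply to the PRP and Hestenes–Stiefel methods and to the directions of [1–3], when these are used without restarts or truncation.

Exact runs are also preserved by scaling. If $f(x)$ is replaced by $b_1b_2^2f(x/b_2)$ with $b_1,b_2>0$, then $x_k$, $g_k$ and $\mu_k$ become $b_2x_k$, $b_1b_2g_k$ and $b_1\mu_k$.

## 3. Global convergence

The following assumptions are implied by those of [4].

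**Assumption 3.1** *There is a finite $\Delta$ with $f(x_0)-\inf f\le\Delta$.*

**Assumption 3.2** *There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in $\Omega=\{x: f(x)\le f(x_0)\}$.*

Put $p_k=-g_k^Td_k$ and $\mu_{-1}=L$.

**Lemma 3.1** *Under Assumption 3.2, every step of Algorithm 2.1 satisfies $0<\mu_k\le L$ and*

$$p_k\ge\tfrac34\|g_k\|^2,\qquad \mu_{k-1}^2\|d_k\|^2\le6(L+1)^2p_k. \tag{8}$$

*Proof* Clearly (8) holds for $k=0$. Suppose that it holds for $k$. By (4), $y_k^Td_k\ge(1-\sigma)p_k>0$, so $0<\mu_k\le L$.

Write $g=g_{k+1}$, drop the index $k$, and put $\hat g=g-\zeta y$. From (5) and (6),

$$p_{k+1}=S+\zeta^2y^Ts-\eta\,g^Ty,\qquad S=\|g\|^2-\zeta g^Ty+\zeta^2\|y\|^2.$$

Both $\zeta^2y^Ts$ and $-\eta\,g^Ty$ are nonnegative. Moreover,

$$S=\tfrac34\|g\|^2+\|\tfrac12g-\zeta y\|^2=\tfrac12\big(\|g\|^2+\|\zeta y\|^2+\|\hat g\|^2\big).$$

This proves the first inequality in (8), also when $\eta$ is replaced by zero. It is the descent estimate familiar from [11,12].

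Since $\mu_k\|s\|\le\|y\|\le L\|s\|$ and $|\eta|\le|\zeta|$, we also have

$$\mu_k\|d_{k+1}\|\le L\|g\|+(L+1)\|\zeta y\|+L\|\hat g\|\le(L+1)\sqrt{6S}.$$

As $S\le p_{k+1}$, the second inequality follows. □

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, if Algorithm 2.1 performs steps $0,\dots,N$, then*

$$\min_{0\le k\le N}\|g_k\|^2\le\frac{8(L+1)^2\Delta}{\delta(1-\sigma)\sum_{k=0}^N\mu_k}. \tag{9}$$

*In particular, $\sum\mu_k=\infty$ implies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* We have $\alpha_k\mu_k\|d_k\|^2=y_k^Td_k\ge(1-\sigma)p_k$. Hence (4) and (8) give

$$f_k-f_{k+1}\ge\delta\alpha_kp_k\ge\frac{\delta(1-\sigma)}{8(L+1)^2}\,\frac{\mu_{k-1}^2}{\mu_k}\,\|g_k\|^2. \tag{10}$$

Since $\mu_{k-1}^2/\mu_k\ge2\mu_{k-1}-\mu_k$,

$$\sum_{k=0}^N\frac{\mu_{k-1}^2}{\mu_k}\ge2(L-\mu_N)+\sum_{k=0}^N\mu_k\ge\sum_{k=0}^N\mu_k.$$

Summing (10) proves (9). □

*Remark 3.1* If $\mu_k\ge\mu>0$ for all large $k$, then (10) gives $\sum\|g_k\|^2<\infty$. This contains Theorem 3.1 of [4].

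It also shows that no infinite run satisfies (3) when $\Omega$ has a finite diameter $B$. Indeed, (3) would give $\mu_k\ge c/B^2$, hence $g_k\to0$, and hence $y_k^Ts_k\le B\|y_k\|\to0$. A useful version of (3) must therefore allow the lower bound to decay.

*Remark 3.2* The implementation in [4] has a safeguard: it uses the two-term direction or $-g_{k+1}$ whenever $y_k^Ts_k\le c$. Both directions satisfy (8), so Theorem 3.1 remains valid. For a fixed problem with bounded $\Omega$ and a fixed positive tolerance, at most $O(1/c)$ steps can thus have $y_k^Ts_k>c$.

## 4. Worst-case examples

Write $x=(t,u,w)\in\mathbb R^3$. The iterates will move back and forth almost parallel to the $t$-axis, in blocks of twelve steps, while $u$ slowly decreases. We first analyse a recurrence that describes one block to leading order.

A *pattern* $\pi$ consists of numbers $\tau_i,\gamma_i,e_i$, $0\le i\le12$, such that

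$$\tau_0=\tau_{12}=10,\quad \gamma_0=\gamma_{12}=-11,\quad \gamma_1=\gamma_7=0,\quad e_i=0\ \ (i\ne1,7).$$

The $\tau_i$ are called *nodes*. For $\kappa>0$, put $\hat\gamma_i=\gamma_i+\kappa^2e_i$, $G_i=(\kappa,\hat\gamma_i)$ and

$$q_i=\frac{\|G_i\|^2}{G_i^T(G_i-G_{i-1})},\qquad U_i=\frac{(\kappa^2,\hat\gamma_i)}{\|G_i\|^2}\qquad(1\le i\le12). \tag{11}$$

Starting from $\xi=(m_0,P_0,Q_0,W_0)$, define

$$\begin{aligned}
m_i&=q_im_{i-1},\\
(P_i,Q_i)&=(P_{i-1},Q_{i-1})-m_iU_i,\\
W_i&=W_{i-1}+(\tau_i-\tau_{i-1})Q_{i-1},
\end{aligned} \tag{12}$$

and let $\Phi_\pi(\xi)=(m_{12},P_{12},Q_{12},W_{12})$. The actual and the linearized decrease of $f$ in a step will be represented by

$$D_i=\hat\gamma_{i-1}W_{i-1}-\hat\gamma_iW_i-(\tau_i-\tau_{i-1})P_{i-1},\qquad E_i=m_{i-1}(\tau_i-\tau_{i-1}).$$

Finally, let $\xi^*=(-165,300,2,0)$.

**Lemma 4.1** *There exist $\kappa>0$, $h\in(0,1]$ and sixteen patterns, with nonzero denominators in (11), that have the following properties.*

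*(i) The nodes $\tau_1,\dots,\tau_{11}$ of these patterns, together with $10$, are $177$ distinct points of $(-1,574)$.*

*(ii) If $\|\xi-\xi^*\|_\infty\le2h$, then all sixteen patterns satisfy*

$$D_i>E_i>0\qquad(1\le i\le12), \tag{13}$$

*and at least one satisfies $\|\Phi_\pi(\xi)-\xi^*\|_\infty\le3h/2$.*

*Proof* We first work in the limit $\kappa\to0$, where $\hat\gamma_i=\gamma_i$ and (11) becomes

$$\begin{aligned}
q_i&=\frac{\gamma_i}{\gamma_i-\gamma_{i-1}},&U_i&=(0,1/\gamma_i)&&(i\ne1,7),\\
q_i&=-\frac1{e_i\gamma_{i-1}},&U_i&=(1,e_i)&&(i=1,7).
\end{aligned} \tag{14}$$

Define a pattern $\pi^*$ by the columns $\tau_i,\gamma_i$ below, together with $e_1=e_7=-1/40$ and

$$\tau_{i+6}=573-\tau_i,\qquad \gamma_{i+6}=\gamma_i.$$

The other columns follow from (12) and (14), starting at $\xi^*$.

| $i$ | $\tau_i$ | $\gamma_i$ | $m_i$ | $P_i$ | $Q_i$ | $W_i$ | $D_i$ | $E_i$ |
|---|---|---|---|---|---|---|---|---|
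| 0 | 10 | −11 | −165 | 300 | 2 | 0 | | |
| 1 | 0 | 0 | 600 | −300 | 17 | −20 | 3000 | 1650 |
| 2 | 1 | 120 | 600 | −300 | 12 | −3 | 660 | 600 |
| 3 | 11 | −30 | 120 | −300 | 16 | 117 | 6150 | 6000 |
| 4 | 250 | 10 | 30 | −300 | 13 | 3941 | 28780 | 28680 |
| 5 | 296 | 11 | 330 | −300 | −17 | 4539 | 3281 | 1380 |
| 6 | 563 | −11 | 165 | −300 | −2 | 0 | 130029 | 88110 |

In steps $7,\dots,12$, the signs of $m_i$, $P_i$, $Q_i$ and $\tau_i-\tau_{i-1}$ are reversed, while $W_i$, $D_i$ and $E_i$ repeat. Thus (13) holds and $\Phi_{\pi^*}(\xi^*)=\xi^*$.

Put $\Psi(\pi)=\Phi_\pi(\xi^*)-\xi^*$. Every $m_i$ is proportional to $m_0$, and $\tau_{12}=\tau_0$. Hence, for every $\xi$,

$$\Phi_\pi(\xi)=\xi-\frac{m_0}{165}\Psi(\pi). \tag{15}$$

We claim that the derivative of $\Psi$ has rank four at $\pi^*$. The Jacobian of $(P_{12};m_{12},Q_{12};W_{12})$ with respect to $(e_7;\gamma_{10},\gamma_{11};\tau_{11})$ is block triangular. Its first and last diagonal blocks are nonzero, because

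$$P_{12}=-300-\frac{15}{e_7},\qquad \frac{\partial W_{12}}{\partial\tau_{11}}=Q_{10}-Q_{11}=-30.$$

For the middle block, put

$$X=\frac{m_9\gamma_{11}}{(\gamma_{10}+30)(\gamma_{11}-\gamma_{10})},\qquad Y=\frac{\gamma_{10}}{\gamma_{11}+11}.$$

Then $m_{12}=11XY$ and $Q_{12}=Q_9-X+XY$. This change of variables is nonsingular, since $X=-33$ at $\pi^*$. Furthermore,

$$\det\frac{\partial(\log|X|,\log Y)}{\partial(\gamma_{10},\gamma_{11})}
=\det\begin{pmatrix}39/40&-10/11\\1/10&-1/22\end{pmatrix}=\frac{41}{880}\ne0.$$

The claim follows.

Choose an open neighbourhood $\mathcal N$ of $\pi^*$ on which the nodes lie in $(-1,574)$, the expressions (14) are defined, and (13) holds for all $\xi$ in a fixed neighbourhood of $\xi^*$. Take $h\in(0,1]$ so small that the latter neighbourhood contains the cube $\|\xi-\xi^*\|_\infty\le2h$ and that $\Psi(\mathcal N)\supset[-h,h]^4$. The rank condition makes this possible.

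For each $\omega\in\{-1,1\}^4$, choose $\pi_\omega\in\mathcal N$ with $\Psi(\pi_\omega)=h\omega$. Then move the free nodes slightly, so that (i) holds and

$$\|\Psi(\pi_\omega)-h\omega\|_\infty\le h/8.$$

Given $\xi$ in the cube, take $\omega_l=-1$ if $\xi_l\ge\xi_l^*$, and $\omega_l=1$ otherwise. Then $\|\xi-\xi^*+h\omega\|_\infty\le h$, and (15) yields

$$\|\Phi_{\pi_\omega}(\xi)-\xi^*\|_\infty\le h+\frac h8+\frac{2h}{165}\cdot\frac{9h}8\le\frac{5h}4.$$

The cube is compact and there are finitely many patterns. Therefore (ii) holds for every sufficiently small $\kappa>0$. □

Fix these patterns and the numbers $\kappa$ and $h$. Also fix $\varrho\in(0,1)$ with

$$302(1/\varrho-1)\le h/4. \tag{16}$$

Let $\Pi(t)$ be the monic polynomial whose roots are the $177$ nodes. Let $\Gamma(t)$ be the polynomial of degree at most $176$ with $\Gamma(\tau_i)=\hat\gamma_i$ for all sixteen patterns. We use the functions

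$$f(x)=\psi(u)+\frac{w^2}2+\Gamma(t)w+\Pi(t)^2R\big(a^T(x-x_0)\big),\qquad \psi(u)=\kappa u+\frac{u^2}{2H}, \tag{17}$$

in two cases:

- **(P)** $H=1$ and $R(\ell)=1+\ell+\ell^2$;
- **(S)** $H\ge1$ and $R(\ell)=1+\frac12\sin2\ell$.

In both cases, $R\ge1/2$ and $R(0)=R'(0)=1$. *Block $j$* consists of steps $12j+1,\dots,12j+12$, and step $0$ is added to block $0$.

**Lemma 4.2** *In each case one can choose $\lambda_0\in(0,1)$, $A>0$, $x_0$ and $a$ such that the following holds. For every finite or infinite positive sequence $\lambda_0,\lambda_1,\dots$ with*

$$\lambda_j\le\lambda_0,\qquad \varrho\le\frac{\lambda_{j+1}}{\lambda_j}\le\frac1\varrho,\qquad \sum_j\lambda_j\le\frac{2H\lambda_0}{1-\varrho}, \tag{18}$$

*there is an exact run on (17) from $x_0$, with one block for each $\lambda_j$, such that*

$$\|g_k\|\ge\lambda_0,\qquad \min\{y_k^Ts_k,\mu_k\}\ge\lambda_j/A\qquad\text{for }k\text{ in block }j. \tag{19}$$

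*The iterates satisfy $-1\le t\le575$ and $|w|\le1$. The choices of $\lambda_0$, $A$ and $x_0$, and a bound on $\|a\|$, are independent of $H$.*

*Proof* For a small $\lambda_0$, to be fixed at the end, put

$$v_0=\lambda_0\left(\Big(\frac{300}\kappa,2\Big)-\frac{165\,G_0}{\|G_0\|^2}\right)\in\mathbb R^2,\qquad x_0=(575,\,565v_0).$$

The gradient of (17) at $x_0$ is $\Pi(575)^2a$ plus terms independent of $a$. Choose $a$ so that $g_0=165\lambda_0(1,v_0)$. Then $a$ is bounded uniformly for $\lambda_0\le1$ and $H\ge1$. Consequently $R(a^T(x-x_0))$ and its first two derivatives are uniformly bounded, on bounded sets in case (P) and everywhere in case (S).

Below, $0<\lambda\le\lambda_0$, and $o(\cdot)$ refers to $\lambda_0\to0$. All estimates are uniform in $\lambda$, in $H$, in the block index and in the sequence (18). We work in the region

$$-1\le t\le575,\qquad |u|\le2H\sqrt{\lambda_0},\qquad w=O(\lambda),$$

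where $\psi'(u)=\kappa+o(1)$.

*Local estimates.* Consider a line segment in this region with direction $(1,v)$, where $v=O(\lambda)$. Let $\phi(t)$ be the restriction of $f$ to it. The first three terms of (17) contribute $O(\lambda)$ to $\phi'$ and $\phi''$. Near any node $\tau$, we therefore have

$$\phi'(\tau)=O(\lambda),\qquad \phi''(t)\ge\Pi'(\tau)^2-O(|t-\tau|)-O(\lambda).$$

As $\Pi'(\tau)\ne0$, the function $\phi$ has a strict local minimizer at $\tau+O(\lambda)$.

At any point of the region with $|t-\tau_i|\le\lambda^{2/3}$, formula (17) gives

$$g(x)=(0,G_i)+o(1),\qquad f(x)=\psi(u)+\hat\gamma_iw+o(\lambda). \tag{20}$$

Write $d_k=\theta_k^{-1}(1,v_k)$ with $v_k=(v_k^u,v_k^w)$, and write $g_k=(g_k^t,g_k^z)$ with $g_k^z\in\mathbb R^2$. Then $\alpha_k=\theta_k(t_{k+1}-t_k)$, and (2) reads

$$\frac1{\theta_{k+1}}=\frac{\beta_k}{\theta_k}-g_{k+1}^t,\qquad v_{k+1}=v_k-\theta_{k+1}\big(g_{k+1}^z-g_{k+1}^tv_k\big). \tag{21}$$

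We shall prove by induction that, for $k=12j+1$,

$$|t_k-10|\le\lambda_j^{2/3},\qquad |u_k|\le H\sqrt{\lambda_0},\qquad \|\xi^{(j)}-\xi^*\|_\infty\le2h, \tag{22}$$

where

$$\xi^{(j)}=\lambda_j^{-1}\big(\theta_k\|G_0\|^2,\ \kappa v_k^u,\ v_k^w,\ w_k\big).$$

*The first step.* Here $\theta_0=-1/(165\lambda_0)$, and the search line passes through $(10,0,0)$. Choose its local minimizer near the node $10$. Then $\alpha_0>0$, $t_1=10+O(\lambda_0)$ and $(u_1,w_1)=O(\lambda_0^2)$. Condition (7) holds because $f_0=\Pi(575)^2+o(1)$, whereas $f_1$ and $g_0^Ts_0$ are $o(1)$.

Since $g_1^Tg_0=0$, we have $\beta_0=\|g_1\|^2/\|g_0\|^2$. By (20) and (21),

$$\theta_1\|G_0\|^2=-165\lambda_0+o(\lambda_0),\qquad v_1=\lambda_0(300/\kappa,2)+o(\lambda_0).$$

Thus $\xi^{(0)}=\xi^*+o(1)$, and (22) holds for $j=0$. Also, $y_0^Ts_0=\|g_0\|\|s_0\|\ge\lambda_0$.

*One block.* Assume (22), and choose a pattern for $\xi^{(j)}$ by Lemma 4.1(ii). For $i=1,\dots,12$, let $x_{k+i}$ be the local minimizer near $\tau_i$ on the current search line. By (20),

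$$\beta_{k+i-1}=\frac{G_i^T(G_i-G_{i-1})}{\|G_{i-1}\|^2}+o(1),$$

and the leading term is nonzero. Substituting this in (21), we obtain, successively in $i$,

$$\big(\theta_{k+i}\|G_i\|^2,\ \kappa v_{k+i}^u,\ v_{k+i}^w,\ w_{k+i}\big)=\lambda_j(m_i,P_i,Q_i,W_i)+o(\lambda_j), \tag{23}$$

where (12) is started at $\xi^{(j)}$. In particular, $v$ and $w$ remain $O(\lambda_j)$, and $u$ changes by $O(\lambda_j)$. The local estimates therefore apply at each of the twelve steps.

For $l=k+i-1$, relations (20) and (23) give

$$f_l-f_{l+1}=\lambda_jD_i+o(\lambda_j),$$

$$y_l^Ts_l=-g_l^Ts_l=\alpha_l\|g_l\|^2=\lambda_jE_i+o(\lambda_j).$$

By compactness, (13) holds with a uniform margin. For small $\lambda_0$, it follows that $\alpha_l>0$, that (7) holds, and that $y_l^Ts_l$ is at least a fixed positive multiple of $\lambda_j$. The lengths of all steps are uniformly bounded, and $\|g_l\|\ge\kappa/2$. Together with the estimates for step $0$, this gives (19).

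*Passing to the next block.* By Lemma 4.1(ii), the left side of (23) for $i=12$, divided by $\lambda_j$, is within $7h/4$ of $\xi^*$. Its maximum norm is thus at most $302$. By (16) and (18), dividing by $\lambda_{j+1}$ instead moves it by at most $h/4$. Hence $\|\xi^{(j+1)}-\xi^*\|_\infty\le2h$. Finally,

$$t_{k+12}-10=O(\lambda_{j+1}),\qquad u_{k+12}=O\Big(\sum_{i\le j}\lambda_i\Big)=O(H\lambda_0).$$

This proves (22) for $j+1$. Only finitely many smallness conditions have been imposed on $\lambda_0$, and none depends on $j$, on $H$ or on the sequence. □

*Remark 4.1* For $0<\nu\le\lambda_0/A$, the sequence

$$\lambda_j=\max\{\lambda_0\varrho^j,A\nu\},\qquad 0\le j<\lfloor H\lambda_0/(A\nu)\rfloor,$$

satisfies (18). It gives an exact run with

$$\|g_k\|\ge\lambda_0,\qquad \min\{y_k^Ts_k,\mu_k\}\ge\nu\qquad\text{for }0\le k\le\frac{H\lambda_0}{A\nu}. \tag{24}$$

We can now prove the main results.

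**Theorem 4.1** *There exist a coercive polynomial $f$ on $\mathbb R^3$, a point $x_0$ and a constant $b>0$ with the following properties.*

*(a) For every positive summable sequence $\{c_k\}$, there is an infinite exact run from $x_0$ such that $\|g_k\|\ge1$ for all $k$, and*

$$y_k^Ts_k\ge c_k,\qquad \mu_k\ge c_k\qquad\text{for all large }k.$$

*(b) For every sufficiently small $c>0$, there is an exact run from $x_0$ such that $\|g_k\|\ge1$ and $y_k^Ts_k>c$ for $0\le k\le b/c$.*

*Proof* Take case (P) of Lemma 4.2. The polynomial (17) is coercive, because $\deg\Gamma<\deg\Pi$ and

$$f(x)\ge\tfrac14(u^2+w^2)+\tfrac12\Pi(t)^2-\Gamma(t)^2-\kappa^2.$$

For (a), let $C_j=A\max\{c_k: k\text{ in block }j\}$. This sequence is summable. Choose $J$ with $\sum_{i\ge J}C_i\le\lambda_0/2$, and put

$$\lambda_j=\max\Big\{\lambda_0\varrho^j,\ \sup_{i\ge J}\varrho^{|i-j|}C_i\Big\}.$$

This sequence starts at $\lambda_0$, never exceeds $\lambda_0$, and has successive ratios in $[\varrho,1/\varrho]$. Moreover,

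$$\sum_j\lambda_j\le\frac{\lambda_0}{1-\varrho}+\frac2{1-\varrho}\sum_{i\ge J}C_i\le\frac{2\lambda_0}{1-\varrho}.$$

So (18) holds, and (19) gives both curvature bounds from block $J$ onwards.

For (b), apply (24) with $\nu=2c$. Finally, multiply $f$ by $1/\lambda_0>1$. By Remark 2.1, the runs remain exact and the curvatures increase, while now $\|g_k\|\ge1$. □

**Corollary 4.1** *Fix $n\ge3$, parameters $0<\delta\le\sigma<1$ and a positive sequence $\{c_k\}$. Consider all infinite runs of Algorithm 2.1 on functions with bounded $\Omega$ and a Lipschitz gradient on a neighbourhood of $\Omega$. The following statements are equivalent.*

*(i) $\sum c_k=\infty$.*

*(ii) Every such run with $\mu_k\ge c_k$ for all large $k$ has $\liminf\|g_k\|=0$.*

*(iii) Every such run with $y_k^Ts_k\ge c_k$ for all large $k$ has $\liminf\|g_k\|=0$.*

*Proof* The steps are bounded in length, so Theorem 3.1 shows that (i) implies (ii) and (iii). If (i) fails, Theorem 4.1(a) contradicts both. For $n>3$, add the squares of the extra variables to $f$ and start these variables at zero. □

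**Theorem 4.2** *There is an absolute constant $c_*>0$ with the following property. Let $L,\Delta,\mu,\epsilon>0$ satisfy $\mu\le c_*L$ and $\epsilon^2\le c_*L\Delta$. Then there exist a coercive $f\in C^\infty(\mathbb R^3)$ with an $L$-Lipschitz gradient, a point $x_0$ with $f(x_0)-\inf f\le\Delta$, and an exact run from $x_0$ such that*

$$\|g_k\|\ge\epsilon,\qquad \mu_k\ge\mu\qquad\text{for }0\le k\le c_*\frac{L^2\Delta}{\mu\epsilon^2}.$$

*Proof* Take case (S) of Lemma 4.2. Let $\chi(t,w)$ be a smooth function with compact support that equals one on $[-2,576]\times[-2,2]$. Define

$$F_H(x)=\psi(u)+\frac{w^2}2+t^2+\chi(t,w)\Big(\Gamma(t)w+\Pi(t)^2R\big(a^T(x-x_0)\big)-t^2\Big).$$

This function agrees with (17) near the runs of Lemma 4.2, so (24) applies to it.

The last term of $F_H$ and its first two derivatives are bounded uniformly in $H$. Also, $0<\psi''\le1$ and $\inf\psi=-\kappa^2H/2$. Hence $F_H$ is coercive, its gradient is $L_0$-Lipschitz, and

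$$F_H(x_0)-\inf F_H\le KH,$$

where $L_0$ and $K$ are absolute constants.

Set $f(x)=b_1b_2^2F_H(x/b_2)$, and start from $b_2x_0$, with

$$b_1=\frac L{L_0},\qquad b_2=\frac\epsilon{b_1\lambda_0},\qquad \nu=\frac{\mu L_0}L,\qquad H=\frac{\lambda_0^2}{KL_0}\cdot\frac{L\Delta}{\epsilon^2}.$$

If $c_*$ is small enough, then $H\ge1$ and $\nu\le\lambda_0/A$. The gradient of $f$ is $L$-Lipschitz, and the initial gap is at most $b_1b_2^2KH=\Delta$. By Remark 2.1 and (24), we have $\|g_k\|\ge\epsilon$ and $\mu_k\ge\mu$ for

$$0\le k\le\frac{H\lambda_0}{A\nu}=\frac{\lambda_0^3}{AKL_0^2}\cdot\frac{L^2\Delta}{\mu\epsilon^2}.$$

Decreasing $c_*$ if necessary completes the proof. □

*Remark 4.2* Suppose that $L\ge1$ and $\mu_k\ge\mu$. By (9), at most

$$\frac{32L^2\Delta}{\delta(1-\sigma)\mu\epsilon^2}$$

steps are taken before $\|g_k\|<\epsilon$. For fixed Wolfe parameters, Theorem 4.2 matches this bound up to a constant, throughout its range of $\mu$ and $\epsilon$.

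Likewise, Theorem 4.1(b) matches the bound $O(1/c)$ in Remark 3.2. An example with geometric decay activates the safeguard after $O(\log(1/c))$ steps. On the polynomial constructed here, the safeguard can remain inactive for $b/c$ steps while $\|g_k\|\ge1$.

## 5. Conclusion

In three or more variables, under the standing assumptions of Deng and Wan, a prescribed positive lower bound on the secant curvature guarantees $\liminf\|g_k\|=0$ for ITTCG exactly when the bound is not summable. Tightening the Wolfe parameters does not change this threshold, and neither does restricting the objective to coercive polynomials. For $L\ge1$, fixed Wolfe parameters and small $\mu$ and $\epsilon$, the accompanying iteration bound is optimal up to a constant.

The examples rely on the freedom to choose among local minimizers along a line, and their constants are far from practical sizes. We have not determined the threshold in two variables, or for a line search that must return the first local minimizer.
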